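# Overfitted Lyapunov Functions Still Certify Convergence Rates of Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A solution of the contractive drift condition bounds the convergence of a Markov chain in Wasserstein distance, and neural networks can learn such solutions from sampled random mappings. The existing guarantee checks the network on mappings that were not used to train it. We ask what remains true when the same $N$ mappings are used for both purposes. The learned function $V$ may then fail for the true chain, but the rate that it reports is nearly valid. Compared with Hoeffding's bound on fresh data, reuse costs one extra term $\sqrt{2(b-a)\log\kappa/N}$, where $\kappa=\sup V/\inf V$ and $[a,b]$ contains the one-step drift ratios. Neither the dimension nor the size or smoothness of the network appears. The constant is optimal, and for $a=0$ we determine the worst-case probability of a false certificate within a factor $e$ at every sample size. For non-expansive chains, order $H^2$ mappings are necessary and sufficient for a learned rate $1-1/H$ to be trusted. We also construct chains whose rates are certified in this way although no algorithm can learn a valid $V$ from the same data.

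## 1 Introduction

Explicit convergence bounds for a Markov chain usually come from a Lyapunov function. For a chain driven by a random mapping $f$, the contractive drift condition (CD) of Qu et al. (2023), which extends a condition of Steinsaltz (1999), turns one such function into a Wasserstein bound. The Deep Contractive Drift Calculator (DCDC) of Qu et al. (2024) finds the function by training a neural network to solve the contractive drift equation (CDE). The network is then checked by averaging over $N$ iid copies of $f$. The guarantee for this check, Theorem 5 of that paper, treats the network as fixed, so these copies must be independent of the training.

Often the chain is known only through data, such as a trace of service times or a set of training examples. It is then tempting to solve the CDE for the $N$ observed mappings and report the resulting rate. A large network can memorize these mappings, so it is not clear that this rate says anything about the true chain.

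The usual response is to limit the network. Boffi et al. (2020) bound the generalization error of learned stability certificates through Rademacher complexity. Scenario bounds (Campi and Garatti, 2008) grow with the number of decision variables, as do the parametric same-batch bounds of Koochakzadeh and Makin (2026). For integral equations of the CDE type, Qu et al. (2025) obtain mean squared error $O(N^{-2s/(2s+d)})$ for $s$-Hölder solutions in dimension $d$. Alternatively, one can treat the empirical equation as a perturbation of the true one, as in empirical dynamic programming (Rust, 1997; Chen et al., 2026). This requires convergence uniformly over states, and hence regularity of the model.

These approaches show that the learned function is itself accurate. A convergence bound needs less: it needs some valid function to exist. We prove that existence passes from the sample to the true chain with no control on complexity. To our knowledge, this is the first such guarantee for learned Lyapunov functions. Our results are the following.

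- If any bounded function satisfies the CD for the sampled mappings, with bounded one-step ratios, then the true chain satisfies a CD with nearly the same rate (Theorems 1 and 2).
- The bound is sharp, already for chains in the plane (Theorem 3). For non-expansive chains, it gives sample complexity of order $H^2$, where $1-1/H$ is the rate reported by DCDC (Theorem 4).
- Certifying a rate can take a bounded number of samples while learning a valid Lyapunov function takes arbitrarily many (Theorem 5). Hence no generalization bound for the learned function can give these results.

## 2 Empirical Contractive Drift

Let $\mathcal X\subset\mathbb R^d$ be closed and convex. Let $X$ be the Markov chain obtained by iterating iid copies of a locally Lipschitz random mapping $f:\mathcal X\to\mathcal X$. Write $Df(x)$ for the local Lipschitz constant of $f$ at $x$, and assume that $f(x)$ and $Df(x)$ are jointly measurable in $(f,x)$. The sample $f_1,\dots,f_N$ consists of further iid copies of $f$. For Borel $V\ge0$, define

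$$T_fV(x)=Df(x)V(f(x)),\qquad KV=\mathbb E\,T_fV,\qquad \hat K_NV=\frac1N\sum_{i=1}^NT_{f_i}V .$$

Let $\bar KV(x)$ be the essential supremum of the random variable $T_fV(x)$.

We use the following case of Theorem 3 in Qu et al. (2023). Suppose that $1\le V\le\Lambda$, that $KV\le\rho V$ with $0<\rho<1$, and that $\mathbb E\|X_0-X_1\|<\infty$. Then $X$ has a unique stationary distribution $X_\infty$, and the 1-Wasserstein distance satisfies

$$W(X_k,X_\infty)\le\frac{\Lambda\,\mathbb E\|X_0-X_1\|}{1-\rho}\,\rho^k,\qquad k\ge0.\tag{1}$$

We assume $\mathbb E\|X_0-X_1\|<\infty$ throughout.

**Definition.** Let $0\le a<r<b$ and $\kappa>1$. A Borel function $V$ is an *empirical certificate of type* $(r,\kappa,a,b)$ if, everywhere on $\mathcal X$,

$$\hat K_NV\le rV,\qquad 1\le V\le\kappa,\qquad \min_{i\le N}T_{f_i}V\ge aV,\qquad \bar KV\le bV.$$

We write $\mathcal E$ for the set of samples that admit such a function, and $P(\mathcal E)$ for its outer probability.

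The function may depend on the sample in any way.

**Example.** Suppose that a trained network satisfies $\hat K_NV\le V-U$, with $V\ge0$ bounded and $\inf U>0$. Then $V/\inf V$ satisfies the first two conditions with

$$r=1-\inf U/\sup V,\qquad\kappa=\sup V/\inf V.$$

This $r$ is the rate that DCDC reports. We may always take $a=0$. If $Df\le L$, we may take $b=L\kappa$, so nothing else about the law of $f$ has to be known.

*Remark.* Given the sample, checking $\hat K_NV\le rV$ on all of $\mathcal X$ is a deterministic task. We do not reduce its cost, which can be exponential in $d$. Our subject is the amount of data needed for the check to be meaningful.

## 3 Certification without a Holdout Sample

### 3.1 How can a certificate overfit?

We start with an informal picture; the appendix contains the proofs. The operator $\hat K_N$ describes the chain that draws its mappings from the sample with replacement. This chain eventually repeats a mapping, which the true chain may almost never do. Suppose that the state records the recent mappings and that contraction occurs only at a repetition. By the birthday problem, the empirical chain contracts within about $\sqrt N$ steps, while the true chain hardly contracts at all.

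This mechanism turns out to be the worst possible one. To see why, run the empirical chain without replacement. Removing $k$ mappings from the sample weakens the certificate only from $r$ to $(Nr-ka)/(N-k)$. The certificate therefore bounds the average weight of all paths that use $n$ distinct mappings. This average is a U-statistic that does not involve $V$, so no union bound over networks is needed.

The difficulty is that $n$ must be of order $\sqrt N$. The kernel of the U-statistic is a product of $n$ factors, and its range can be exponentially larger than its mean. The classical bound of Hoeffding (1963) then gives nothing; see Minsker (2022) for more on U-statistics of growing order. We instead compare the statistic, in concave order, with a falling factorial of a binomial variable.

### 3.2 From the sample to the true chain

Let $\mathrm{kl}(q\|p)$ denote the relative entropy between Bernoulli laws.

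**Theorem 1.** *Fix a type $(r,\kappa,a,b)$ and $t,\rho\in(r,b)$. Put*

$$n=\Big\lceil\frac{N(t-r)}{b-a}\Big\rceil,\qquad q=\frac{t-a}{b-a},\qquad p=\frac{\rho-a}{b-a},$$

*and suppose that*

$$\kappa\le\prod_{k=0}^{n-1}\frac{Nt-kb}{Nr-ka}.\tag{2}$$

*Then at least one of the following holds.*

*(i) There is a Borel function $V_\circ$ with $1\le V_\circ\le(\rho/r)^n$ and $KV_\circ\le\rho V_\circ$.*

*(ii) $P(\mathcal E)\le e\,P(\mathrm{Bin}(N,p)\le\lceil Nq\rceil)$. If $t\le\rho$, then also $P(\mathcal E)\le e^{-N\,\mathrm{kl}(q\|p)}$.*

The bounds in (ii) are those of Bentkus (2004) and Hoeffding (1963) for the probability that an average of $N$ iid $[a,b]$-valued variables with mean $\rho$ falls to $t$. Searching over all functions $V$ thus has one effect: the observed rate $r$ is replaced by the slightly larger rate $t$.

### 3.3 Explicit convergence bounds

Solving (2) for $t$ gives a formula that can be applied directly.

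**Theorem 2.** *Fix a type $(r,\kappa,a,b)$ and $\delta\in(0,1)$, and suppose that*

$$\rho=r+\sqrt{\frac{2(b-a)\log\kappa}{N}}+(b-a)\sqrt{\frac{\log(1/\delta)}{2N}}<1.\tag{3}$$

*With probability at least $1-\delta$, the following implication holds. If the sample admits an empirical certificate of this type, then $KV_\circ\le\rho V_\circ$ for some Borel $V_\circ$ with*

$$1\le V_\circ\le\Lambda=\frac1r\exp\Big(\frac{2\log\kappa+\sqrt{(b-a)\log\kappa\,\log(1/\delta)}}{r}\Big),$$

*and the convergence bound (1) holds.*

The last term in (3) is what Hoeffding's inequality charges for checking a fixed function on fresh data. The middle term is the price of reuse. The constant $\Lambda$ does not depend on $N$.

Unlike Theorem 5 of Qu et al. (2024), Theorem 2 needs no continuity of $V$ or $Df$. This matters for reflected random walks, where $Df$ is an indicator. On the other hand, we require bounded one-step ratios where that theorem requires only moments.

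*Remark.* The type can be selected after training. List countably many types in advance, assign them levels $\delta_i$ with $\sum_i\delta_i\le\delta$, and take a union bound.

## 4 Sample Complexity

### 4.1 The price of reuse is sharp

The birthday mechanism can be realized by Lipschitz mappings of a rectangle.

**Theorem 3.** *Let $0<r<\rho<b$ and $s=Nr/b$. For an integer $j\in(s,N]$, consider the type $(r,\kappa_j,0,b)$, where*

$$\kappa_j=\prod_{i=1}^j\max(1,i/s).$$

*(i) If $KV\le\rho V$ has no finite solution with $\inf V>0$, then*

$$P(\mathcal E)\le e\,P(\mathrm{Bin}(N,\rho/b)\le j).$$

*(ii) For every $\epsilon>0$, there is a chain on a rectangle in $\mathbb R^2$, with $Df\le b$, for which no such solution exists and*

$$P(\mathcal E)\ge P(\mathrm{Bin}(N,\rho/b)\le j)-\epsilon .$$

*The empirical certificates can be taken Lipschitz. If $b\le1$, this chain also satisfies $W(X_k,X_\infty)\ge\eta\rho_1^k$ for all $k$, for some initial state, some $\eta>0$ and some $\rho_1>\rho$.*

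To compare this with (3), fix $\kappa$ and let $N\to\infty$. The largest $j$ with $\kappa_j\le\kappa$ satisfies $j-s\sim\sqrt{2s\log\kappa}$. For $\rho=r+\lambda/\sqrt N$, the central limit theorem shows that the worst-case probability of a false certificate is asymptotically at least

$$\Phi\Big(\frac{\sqrt{2rb\log\kappa}-\lambda}{\sqrt{r(b-r)}}\Big),$$

where $\Phi$ is the standard normal distribution function. Now take $r$ close to one and $\kappa$ large. It follows that the constant $2$ in the middle term of (3) cannot be lowered, even if the last term is multiplied by a constant. With $b=1$, the obstruction concerns the actual Wasserstein rate as well as the CD.

### 4.2 Non-expansive chains

When $Df\le1$, the only parameter left is the rate reported by DCDC. For $H\geq 1$, say that the sample *passes at level $H$* if $\hat K_NV\le V-U$ for some Borel $V\ge0$ and $U$ with $\inf U>0$ and $\sup V\le H\inf U$.

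**Theorem 4.** *(i) Suppose that $Df\le1$ and $N\ge64H^2\log(4/\delta)$. With probability at least $1-\delta$, if the sample passes at level $H$, then*

$$W(X_k,X_\infty)\le\frac{512H}{\delta}\,\mathbb E\|X_0-X_1\|\Big(1-\frac1{4H}\Big)^k,\qquad k\ge0.$$

*(ii) Suppose that $4\le N\le H^2/64$. For all $\rho,\epsilon\in(0,1)$, there is a chain on a rectangle with $Df\le1$ whose sample passes at level $H$ with probability at least $1-\epsilon$, although $W(X_k,X_\infty)\ge\eta\rho^k$ for all $k$, for some initial state and some $\eta>0$.*

With too few mappings, the true chain can therefore be arbitrarily slow. With a constant factor more, it converges with a constant fraction of the reported gap.

### 4.3 Why not validate the network instead?

One might hope that a well-regularized learner would return a function that is valid for the true chain. This can be impossible.

**Theorem 5.** *For every $N$ and $\epsilon>0$, there is a finite family of chains on a rectangle in $\mathbb R^2$ with the following properties.*

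*(i) For each chain, the sample admits a Lipschitz empirical certificate of type $(0.9,\sqrt3,0,6)$ with probability at least $1-e^{-N/400}$.*

*(ii) For every possibly randomized algorithm that maps the sample to a function $V:\mathcal X\to(0,\infty)$, some chain in the family has $P(KV\le V)\le\epsilon$.*

For $N\ge10^5$, Theorem 2 converts the certificate in (i) into the rate $0.94$ at level $\delta=0.01$. On the same data, no learner can reliably produce a function that is valid even at rate $1$. This remains so if the learner knows the family.

## 5 Examples

### 5.1 From multi-pass SGD to streaming SGD

Let $f(x)=x-\alpha\nabla\ell(x,Z)$ act on a compact convex absorbing set with nonempty interior. Suppose that $\ell$ is twice continuously differentiable in $x$, with $\|\nabla\ell\|\le G$ and $\|\nabla^2\ell\|\le L$. Then $\hat K_N$ describes SGD that resamples $N$ stored observations, while $K$ describes SGD with a fresh observation at every step.

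Suppose that $1\le V\le\kappa$ and that $\log V$ is $\lambda$-Lipschitz. Put $B=L+\lambda G$ and assume $\alpha B\le1/2$. Then

$$1-\alpha B\le(1-\alpha L)e^{-\alpha\lambda G}\le T_fV/V\le e^{\alpha B}\le1+2\alpha B,$$

so we may take $b-a=3\alpha B$. Suppose that $V$ certifies the rate $1-c\alpha$ for the multi-pass chain, where $0<c<B$. Theorem 2 then certifies the rate $1-c\alpha/2$ for the streaming chain once

$$N\ge\max\Big\{\frac{96B\log\kappa}{c^2\alpha},\ \frac{72B^2\log(1/\delta)}{c^2}\Big\}.$$

No convexity of the loss is used. The parameter $a$ reduces the dependence on the step-size from $\alpha^{-2}$ to $\alpha^{-1}$.

### 5.2 Mean-square stability of random linear systems

The construction of $V_\circ$ uses only that $Df(x)$ is a non-negative measurable weight on a measurable state space. For a random $d\times d$ matrix $A$, take the unit sphere, the weight $\|Ax\|^2$, and the mapping $x\mapsto Ax/\|Ax\|$, which fixes $x$ when $Ax=0$.

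Suppose that a symmetric matrix $Q$, fitted to the sample $A_1,\dots,A_N$, satisfies

$$\frac1N\sum_{i=1}^NA_i^\top QA_i\le rQ,\qquad I\le Q\le\kappa I,\qquad A^\top QA\le bQ\ \text{ a.s.}$$

in the semidefinite order. Then $V(x)=x^\top Qx$ is an empirical certificate with $a=0$. At level $\delta$, it certifies

$$\mathbb E\|A'_k\cdots A'_1x\|^2\le\Lambda\rho^k\|x\|^2$$

for fresh copies $A'_i$, with $\rho$ and $\Lambda$ as in Theorem 2. Although $Q$ has $d(d+1)/2$ fitted entries, the bound has no explicit dependence on $d$.

## 6 Conclusions

A contractive drift can be trained and checked on the same data. The resulting function may be invalid for the true chain, but its rate needs only a correction governed by $\log(\sup V/\inf V)$ and the range of its one-step ratios. A chain that remembers its inputs shows that this correction is necessary. The guarantee is one-sided: it does not assert that a rapidly converging chain has an empirical certificate. Unbounded one-step ratios and dependent samples remain open.

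## Appendix

We use the convention $0\cdot\infty=0$. For $[0,\infty]$-valued random variables, write $\xi\succeq\zeta$ if

$$\mathbb E\min(\xi,c)\ge\mathbb E\min(\zeta,c)\quad\text{for all }c\ge0.$$

This is the increasing concave order. Every continuous, convex, non-increasing $\psi:[0,\infty)\to[0,\infty)$ has the form $\psi(u)=\psi(\infty)+\int(c-u)_+\,\nu(dc)$ for a measure $\nu$. Hence $\xi\succeq\zeta$ implies $\mathbb E\psi(\xi)\le\mathbb E\psi(\zeta)$.

Given $0\le a<\rho<b$, let $\Sigma_m$ be a sum of $m$ iid $\{a,b\}$-valued variables with mean $\rho$. The following lemma is the main step. Its reduction to two-point variables follows Hoeffding (1963), and its last part is a rearrangement argument.

**Lemma.** *Let $m\ge1$, let $y(f)\in[a,b]$ a.s. with $\mathbb Ey(f)\ge\rho$, and let $g:\mathbb R\to[0,\infty)$ be non-decreasing. Let $\xi_1,\dots,\xi_m\ge0$ be measurable functions of $(f_1,\dots,f_m)$. Suppose that, for each $i$, $\xi_i\succeq g(\Sigma_{m-1})$ under the conditional law of $\xi_i$ given $f_i$. Then*

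$$\sum_{i=1}^my(f_i)\xi_i\succeq\Sigma_m\,g(\Sigma_m-b).$$

*Proof.* Put $\theta=(\rho-a)/(\mathbb Ey(f)-a)\in(0,1]$. Using independent auxiliary uniforms, set $Y_i=b$ with conditional probability $\theta(y(f_i)-a)/(b-a)$, and $Y_i=a$ otherwise. The pairs $(f_i,Y_i)$ are iid, $\mathbb EY_i=\rho$, and $\mathbb E[Y_i\mid f_1,\dots,f_m]\le y(f_i)$.

Let $\Sigma=\sum_iY_i$ and fix $c\ge0$. Conditional Jensen gives the first inequality below, and the second holds pointwise:

$$\mathbb E\min\Big(\sum_iy(f_i)\xi_i,c\Big)\ge\mathbb E\min\Big(\sum_iY_i\xi_i,c\Big)\ge\sum_i\mathbb E\big[Y_i\min(\xi_i,c/\Sigma)\big].\tag{4}$$

Terms with $Y_i=0$ are zero.

Fix $i$ and condition on $(f_i,Y_i)$ with $Y_i>0$. Write $\mathbb E_i$ for the conditional expectation. The variable $\zeta=g(\Sigma-Y_i)$ has the conditional law of $g(\Sigma_{m-1})$. The conditional law of $\xi_i$ is its law given $f_i$. Thus $\xi_i\succeq\zeta$ conditionally.

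As functions of $\Sigma$, the variable $\zeta$ is non-decreasing and $c/\Sigma$ is non-increasing. Let $\lambda$ be the maximum of $\min(\zeta,c/\Sigma)$ over the finitely many possible values of $\Sigma$. We have $\zeta\ge\lambda$ at or above a maximizer, and $c/\Sigma\ge\lambda$ below it. So $\lambda$ always lies between $\zeta$ and $c/\Sigma$.

For all $u,w\ge0$,

$$\min(u,w)\ge\min(u,\lambda)-(\lambda-w)_+,$$

with equality when $\lambda$ lies between $u$ and $w$. Therefore

$$\begin{aligned}\mathbb E_i\min(\xi_i,c/\Sigma)&\ge\mathbb E_i\min(\xi_i,\lambda)-\mathbb E_i(\lambda-c/\Sigma)_+\\&\ge\mathbb E_i\min(\zeta,\lambda)-\mathbb E_i(\lambda-c/\Sigma)_+\\&=\mathbb E_i\min(\zeta,c/\Sigma)\\&\ge\mathbb E_i\min(g(\Sigma-b),c/\Sigma).\end{aligned}$$

Multiply by $Y_i$, take expectations and sum over $i$. The right side of (4) is then at least $\mathbb E\min(\Sigma g(\Sigma-b),c)$. ∎

### Proof of Theorem 1

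We may assume that $\mathcal E$ is nonempty. Any certificate $V$ then gives $\bar K1\le\bar KV\le b\kappa$. The operator $\bar K$ is monotone and positively homogeneous, and it commutes with countable suprema. As a limit of $L^l$ norms, it preserves joint measurability in the state and any parameters. Note also that $1\le n\le N$.

**Step 1: a deterministic witness.** Define

$$\phi_0=1,\qquad\phi_k=\max\{1,\ K\phi_{k-1}/\rho,\ \bar K\phi_{k-1}/b\}.$$

Each $\phi_k$ is bounded, and the sequence is non-decreasing. If $\phi_k\le(\rho/r)^n$ for every $k$, its limit satisfies (i) by monotone convergence. Otherwise, fix $k_*$ such that

$$\bar\phi:=\sup\phi_{k_*}>(\rho/r)^n .$$

We prove (ii) in this case.

**Step 2: a lower bound on every certificate.** For $N-n<m\le N$, put

$$s_m=Nr-(N-m)a\ge mr.$$

For an $m$-tuple $S=(f_1,\dots,f_m)$, let $S^{-i}$ omit the $i$th entry. Set $v_{N-n}\equiv1$, and define recursively

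$$u_m(S,\cdot)=\max\Big\{1,\ \frac1{s_m}\sum_{i=1}^m\max\big(T_{f_i}v_{m-1}(S^{-i},\cdot),\ a\,v_{m-1}(S^{-i},\cdot)\big)\Big\},$$

$$v_m(S,\cdot)=\sup_{l\ge0}\,(\bar K/b)^l\,u_m(S,\cdot).$$

These functions are jointly measurable and satisfy $v_m\ge u_m\ge1$ and $\bar Kv_m(S,\cdot)\le b\,v_m(S,\cdot)$.

Let $V$ be a certificate for the full sample, and let $S'$ be a sub-tuple of length $m$. Each omitted mapping contributes at least $aV$ to $N\hat K_NV$, so

$$\sum_{f\in S'}\max(T_fV,aV)=\sum_{f\in S'}T_fV\le s_mV .$$

Since $V\ge1$ and $\bar KV\le bV$, induction on $m$ gives $v_m(S',\cdot)\le V$. In particular,

$$v_N(S,x)\le\kappa\qquad\text{for all }S\in\mathcal E,\ x\in\mathcal X.\tag{5}$$

**Step 3: comparison with a falling factorial.** Define

$$g_{N-n}\equiv1,\qquad g_m(\sigma)=\sigma_+\,g_{m-1}(\sigma-b)/s_m.$$

These functions are non-negative and non-decreasing. Write $\Sigma_m=\sum_{i\le m}Y_i$. Since $Y_i\le b$,

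$$\mathbb Eg_m(\Sigma_m)\le\frac1{s_m}\sum_{i=1}^m\mathbb E\,Y_i\,g_{m-1}(\Sigma_m-Y_i)\le\frac\rho r\,\mathbb Eg_{m-1}(\Sigma_{m-1}).$$

Hence $\mathbb Eg_m(\Sigma_m)\le(\rho/r)^n<\bar\phi$.

Now let $S$ consist of $m$ iid mappings. We claim that

$$\Xi_{m,k,x}:=\frac{\bar\phi\,v_m(S,x)}{\phi_k(x)}\succeq g_m(\Sigma_m)\tag{6}$$

for all $N-n\le m\le N$, $0\le k\le k_*$ and $x\in\mathcal X$. For $m=N-n$, this follows from $\phi_k\le\bar\phi$. We use induction on $m$ and, for fixed $m$, induction on $k$. By the definition of $\phi_k$, one of three cases occurs.

*Case 1: $\phi_k(x)=1$.* This includes $k=0$. Here $\Xi_{m,k,x}\ge\bar\phi>\mathbb Eg_m(\Sigma_m)$, and Jensen's inequality gives (6).

*Case 2: $\phi_k(x)=\bar K\phi_{k-1}(x)/b$.* Fix $\theta\in(0,1)$. With positive probability, $f$ satisfies

$$Df(x)\phi_{k-1}(f(x))\ge\theta b\,\phi_k(x).$$

For every $S$, almost every $f$ satisfies

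$$Df(x)v_m(S,f(x))\le b\,v_m(S,x).$$

By Fubini's theorem, some deterministic $f$ satisfies the first inequality, and the second for almost every $S$. Dividing gives $\Xi_{m,k,x}\ge\theta\,\Xi_{m,k-1,f(x)}$ a.s. Apply the induction hypothesis and let $\theta\uparrow1$.

*Case 3: $\phi_k(x)=K\phi_{k-1}(x)/\rho$.* Put

$$y(f)=\max\{a,\ T_f\phi_{k-1}(x)/\phi_k(x)\}.$$

Then $\mathbb Ey(f)\ge\rho$. Also $y(f)\le b$ a.s., because $\bar K\phi_{k-1}\le b\phi_k$. Define

$$\xi_i=\begin{cases}\bar\phi\,v_{m-1}(S^{-i},f_i(x))/\phi_{k-1}(f_i(x)),&y(f_i)>a,\\[2pt] \bar\phi\,v_{m-1}(S^{-i},x)/\phi_k(x),&y(f_i)=a.\end{cases}$$

The definition of $u_m$ gives

$$\Xi_{m,k,x}\ge\frac1{s_m}\sum_{i=1}^my(f_i)\xi_i.$$

Since $S^{-i}$ is independent of $f_i$, the induction hypothesis gives $\xi_i\succeq g_{m-1}(\Sigma_{m-1})$ conditionally on $f_i$. The lemma now gives (6).

**Step 4: tail bounds.** The function

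$$g_N(\sigma)=\prod_{k=0}^{n-1}\frac{(\sigma-kb)_+}{Nr-ka}$$

is convex. It vanishes up to $(n-1)b$ and increases strictly afterwards. Its inverse $\gamma:[0,\infty)\to[(n-1)b,\infty)$ is continuous, concave and increasing, and $\gamma(g_N(\sigma))\ge\sigma$ for all $\sigma$. For $k<n$ we have $Nt-kb>Nr-ka>0$, so (2) gives $\gamma(\kappa)\le Nt$.

Let $\chi:\mathbb R\to[0,\infty)$ be convex and non-increasing. Then $\psi=\chi\circ\gamma$ is continuous, convex and non-increasing. By (5) and (6),

$$P(\mathcal E)\,\psi\big(\kappa\bar\phi/\phi_{k_*}(x)\big)\le\mathbb E\psi(\Xi_{N,k_*,x})\le\mathbb E\psi(g_N(\Sigma_N))\le\mathbb E\chi(\Sigma_N).$$

Letting $\phi_{k_*}(x)$ approach $\bar\phi$ gives $P(\mathcal E)\chi(Nt)\le\mathbb E\chi(\Sigma_N)$. We have $\Sigma_N=Na+(b-a)J$ with $J\sim\mathrm{Bin}(N,p)$. After an affine change of variable,

$$P(\mathcal E)\,\chi(Nq)\le\mathbb E\chi(J)\tag{7}$$

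for every such $\chi$. If $q\le p$, taking $\chi(\sigma)=e^{-\theta\sigma}$ and optimizing over $\theta\ge0$ gives the entropy bound.

For the factor $e$, we use the log-concavity argument of Bentkus (2004). Let $F$ be the distribution function of $J$, and let $j=\lceil Nq\rceil$. The case $j=N$ is trivial. Otherwise $\lambda=F(j+1)/F(j)>1$. Since $F$ is log-concave on the integers, $F(j+i)\le F(j)\lambda^i$ for every integer $i$. Take $u=\lceil1/(\lambda-1)\rceil$ and $\chi(\sigma)=(j+u-\sigma)_+$ in (7). Then

$$P(\mathcal E)\le\frac1u\sum_{i=-\infty}^{u-1}F(j+i)\le F(j)\,\frac{\lambda^u}{u(\lambda-1)}.$$

The choice of $u$ gives $\lambda\ge1+1/u$ and $(u-1)\lambda<u$. Hence $z\mapsto z^u/(z-1)$ decreases on $[1+1/u,\lambda]$, and the last fraction is at most $(1+1/u)^u\le e$. ∎

### Proof of Theorem 2

Let $t$ be the sum of the first two terms in (3), and put

$$\Delta=\frac{N(t-r)}{b-a}=\sqrt{\frac{2N\log\kappa}{b-a}},\qquad n=\lceil\Delta\rceil.$$

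We have

$$\Delta(\rho-r)=2\log\kappa+\sqrt{(b-a)\log\kappa\,\log(1/\delta)},$$

and therefore

$$(\rho/r)^n\le(\rho/r)\,e^{\Delta(\rho-r)/r}\le\Lambda .$$

Also $\kappa\le\Lambda$. If $\rho\ge b$, any certificate satisfies $KV\le\bar KV\le\rho V$ and can serve as $V_\circ$.

Suppose that $\rho<b$. Using $\log z\ge1-1/z$ and $t<1$,

$$\sum_{k=0}^{n-1}\log\frac{Nt-kb}{Nr-ka}\ge\sum_{k=0}^{n-1}\frac{(b-a)(\Delta-k)}{N}\ge\frac{(b-a)\Delta^2}{2N}=\log\kappa .$$

So Theorem 1 applies. In case (i), the required $V_\circ$ exists and (1) follows. In case (ii), Pinsker's inequality gives $P(\mathcal E)\le e^{-2N(p-q)^2}=\delta$. ∎

### Proof of Theorem 3

Part (i) is trivial for $j=N$. For $j<N$, apply Theorem 1 with $a=0$ and $t=jb/N$. Then $n=\lceil j-s\rceil$, and the product in (2) equals $\prod_{k<n}(j-k)/s=\kappa_j$. It remains to prove (ii).

**Parameters.** Choose $\theta<1$ close to one and $p'\in(\rho/(\theta b),1)$ such that

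$$P(\mathrm{Bin}(N,p')\le j)\ge P(\mathrm{Bin}(N,\rho/b)\le j)-\epsilon/2 .$$

Put $\beta=\theta b$, and choose $\gamma>0$ such that

$$(\beta+\gamma)(1+\gamma)\le b,\qquad\theta(1+\gamma)r+\gamma\kappa_j\le r.\tag{8}$$

Fix an integer $\ell\ge N\kappa_j/\gamma$. Then fix an integer $A$ so large that

$$\frac1{2A+1}\le\frac\gamma2,\qquad\frac{N^2}A\le\frac\epsilon2,\qquad\rho_1:=\beta p'\Big(1-\frac\ell A\Big)>\rho .$$

**The chain.** For each letter $i\in\{1,\dots,A\}$, define the affine map

$$\tau_i(z)=\frac{z+2i-1}{2A+1}.$$

The intervals $\tau_i[0,1]$ are disjoint and lie in $(0,1)$. Let $\chi_i:\mathbb R\to[0,1]$ be a Lipschitz function that equals one on $\tau_i[0,1]$ and vanishes on the other intervals and outside $[0,1]$.

For a possibly empty word $\omega=\omega_1\cdots\omega_l$, put $\tau_\omega=\tau_{\omega_1}\circ\dots\circ\tau_{\omega_l}$. Define Lipschitz functions $w_i:[0,1]\to[0,1]$ by

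$$w_i(z)=1-\max_{|\omega|<\ell}\,(1-|\omega|/\ell)\,\chi_i(\tau_\omega^{-1}z).$$

They have three properties.

(a) $w_i(\tau_iz)=0$. This follows by taking the empty word.

(b) $w_i(\tau_{i'}z)\le w_i(z)+1/\ell$ for every letter $i'$. To see this, prepend $i'$ to a maximizing word for $z$. If that word has length $\ell-1$, the right side is already at least one.

(c) $w_i=1$ on $\tau_\omega[0,1]$ if $|\omega|=\ell$ and $\omega$ does not contain $i$. Indeed, a nonzero term in the maximum can only come from a proper prefix $\omega'$ of $\omega$. For such a prefix, $\tau_{\omega'}^{-1}z$ lies in the interval of the next letter of $\omega$, where $\chi_i=0$.

Choose $\eta>0$ with $\beta\eta\max_i\mathrm{Lip}(w_i)\le\gamma/2$. On $\mathcal X=[0,1]\times[0,\eta]$, define

$$F_i(z,h)=\big(\tau_i(z),\ \min\{\beta w_i(z)h,\eta\}\big).$$

Let $f$ equal each $F_i$ with probability $p'/A$, and the constant mapping to $(0,0)$ otherwise. Then

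$$DF_i(z,h)\le\beta w_i(z)+\gamma\le b,\qquad DF_i(z,0)\ge\beta w_i(z).$$

**The true rate.** Choose $z_0\in\tau_\omega[0,1]$ with $|\omega|=\ell$. Until a constant mapping occurs, the first coordinate lies in the interval indexed by the last $\ell$ letters, with $\omega$ as the initial history. At each such step, with conditional probability at least $p'(1-\ell/A)$, the mapping is an $F_i$ whose letter is not among these. In that case $w_i=1$ by (c).

It follows that $K^k1(z_0,0)\ge\rho_1^k$. A finite solution of $KV\le\rho V$ with $\inf V>0$ would give $K^k1\le\rho^kV/\inf V$, so none exists.

If $b\le1$, the truncation at $\eta$ is inactive. Starting from $(z_0,\eta)$, the same argument shows that the second coordinate of $X_k$ has mean at least $\eta\rho_1^k$. The constant mapping forces a unique stationary distribution, which is supported on $\{h=0\}$. Thus $W(X_k,X_\infty)\ge\eta\rho_1^k$.

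**The certificate.** With probability at least $P(\mathrm{Bin}(N,p')\le j)-N^2/A$, the sample contains at most $j$ non-constant mappings and their letters are distinct. On this event, let $I$ be the set of these letters.

For $w\in[0,1]^I$, let $B$ be a random subset of $I$ that contains each $i$ independently with probability $w_i$. Extend the product formula for $\kappa_u$ to all integers $u\ge0$, and put

$$G(w)=\mathbb E\,\kappa_{|B|}.$$

Then $1\le G\le\kappa_j$, and the partial derivatives of $G$ lie in $[0,\kappa_j]$. Raising every coordinate by at most $1/\ell$ therefore multiplies $G$ by at most $1+\gamma$.

Let $w^{(i)}$ be $w$ with its $i$th coordinate set to zero. Since $u\kappa_{u-1}\le s\kappa_u$ for $u\ge1$,

$$\sum_{i\in I}w_i\,G(w^{(i)})=\mathbb E\big[|B|\,\kappa_{|B|-1};\,B\ne\emptyset\big]\le s\,G(w).\tag{9}$$

Write $w(z)=(w_i(z))_{i\in I}$ and set $V(z,h)=G(w(z))$, which is Lipschitz. By (b) and (8),

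$$\bar KV\le(\beta+\gamma)(1+\gamma)V\le bV.$$

For $i\in I$, properties (a) and (b) give $V(F_i(z,h))\le(1+\gamma)G(w(z)^{(i)})$. By (9) and (8),

$$\hat K_NV\le\frac{\beta(1+\gamma)s}{N}\,V+\gamma\kappa_j\le\big(\theta(1+\gamma)r+\gamma\kappa_j\big)V\le rV.$$

Thus $V$ is an empirical certificate of the required type. ∎

### Proof of Theorem 4

(i) Suppose that the sample passes, and put $V'=1+V/(H\inf U)$. Then $1\le V'\le2$. Since $Df\le1$,

$$\bar KV'\le2V',\qquad\hat K_NV'\le V'-\frac1H\le\Big(1-\frac1{2H}\Big)V' .$$

Apply Theorem 2 with the type $(1-1/(2H),2,0,2)$. The rate in (3) satisfies

$$\rho-r=\frac{\sqrt{4\log2}+\sqrt{2\log(1/\delta)}}{\sqrt N}\le\sqrt{\frac{4\log(4/\delta)}N}\le\frac1{4H}.$$

Since $r\ge1/2$,

$$\Lambda\le32\exp\Big(2\sqrt{2\log2\,\log(1/\delta)}\Big)\le\frac{128}\delta.$$

The claim follows from (1) with rate $1-1/(4H)$.

(ii) Put $m=\lfloor\sqrt N/2\rfloor$, so that $m\ge\max(1,\sqrt N/4)$. Apply Theorem 3(ii) with $b=1$, $r=1-m/N$ and $j=N$, increasing $\rho$ if necessary so that $\rho>r$. Here $s=N-m\ge N/2$, and

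$$\log\kappa_N\le\frac{m(m+1)}{2s}\le\frac{m^2}s\le\frac12 .$$

With probability at least $1-\epsilon$, there is thus a function with $1\le V\le2$ and $\hat K_NV\le rV\le V-m/N$. The sample passes at level $H$ because $2N/m\le8\sqrt N\le H$. ∎

### Proof of Theorem 5

Fix an integer $A\ge\max(8N,64/\epsilon^2)$. Let $u=(u_1,\dots,u_A):[-1,1]\to[-1,1]^A$ be an odd, piecewise linear path through every point of $\{-1,0,1\}^A$. For each such point $\tau$, choose $z_\tau$ with $u(z_\tau)=\tau$ and $z_{-\tau}=-z_\tau$.

Choose $\eta>0$ with $\eta\max_i\mathrm{Lip}(u_i)\le0.01$. On $\mathcal X=[-1,1]\times[0,\eta]$, define

$$F_{i,\pm}(z,h)=\big(-z,\ \min\{(2\pm u_i(z))h,\eta\}\big).$$

These mappings satisfy

$$DF_{i,\pm}(z,h)\le1.01\,(2\pm u_i(z)),\qquad DF_{i,\pm}(z,0)\ge2\pm u_i(z).$$

The family is indexed by $\sigma\in\{-1,1\}^A$. The chain with index $\sigma$ uses each $F_{i,\sigma_i}$ with probability $0.4/A$, and the constant mapping to $(0,0)$ otherwise.

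(i) Let $J$ be the number of non-constant mappings in the sample. Let $\hat u$ be the average of $\sigma_iu_i$ over these mappings, with $\hat u=0$ if $J=0$. Set

$$V(z,h)=\sqrt{2+\hat u(z)}.$$

Then $V$ is Lipschitz, $1\le V\le\sqrt3$, and $\bar KV\le3.03\sqrt3\,V\le6V$. Since $\hat u$ is odd,

$$\hat K_NV\le1.01\,\frac JN\,(2+\hat u)\sqrt{2-\hat u}=1.01\,\frac JN\sqrt{4-\hat u^2}\;V\le2.02\,\frac JN\,V .$$

This is at most $0.9V$ when $J\le0.44N$. By Hoeffding's inequality, $P(J>0.44N)\le e^{-0.0032N}\le e^{-N/400}$.

(ii) Draw $\sigma$ uniformly. Condition on the sample and on the algorithm's randomness, so that $V$ is fixed. Let $I$ be the set of unobserved indices. Then $|I|\ge7A/8$, and $\sigma|_I$ is uniform on $\{-1,1\}^I$.

Extend vectors in $\{-1,1\}^I$ by zeros, and put

$$C=\{\tau\in\{-1,1\}^I:\ V(z_\tau,0)\le V(-z_\tau,0)\}.$$

For every $\tau$, this set contains $\tau$ or $-\tau$. It therefore contains at least half of the cube.

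Let $R$ be the Hamming distance from $\sigma|_I$ to $C$. If $R\le A/8$, some $\tau\in C$ satisfies $A^{-1}\sum_i\sigma_i\tau_i\ge5/8$. For this $\tau$,

$$KV(z_\tau,0)\ge0.4\,(2+5/8)\,V(-z_\tau,0)\ge1.05\,V(z_\tau,0).$$

So $KV\le V$ requires $R>A/8$.

The bounded differences inequality gives

$$\tfrac12\le P(R=0)\le\exp\big(-2(\mathbb ER)^2/A\big),$$

so $\mathbb ER\le\sqrt A$. By Markov's inequality, $P(R>A/8)\le8/\sqrt A\le\epsilon$. The probability that $KV\le V$, averaged over $\sigma$, is therefore at most $\epsilon$. The same bound holds for at least one $\sigma$. ∎
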